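\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\Ca}{C_{\mathrm{aff}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}

\title{Information Rates and a Sharp Threshold for Affine Parity in Time-Sharing Probabilistic Amplitude Shaping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Probabilistic Amplitude Shaping (PAS) a systematic linear code appends parity bits to shaped symbols. These bits are usually taken to be uniform, yet a sum of a few biased bits is biased. This work determines when such a bias can increase the rate. The source is memoryless, the symbols and the parity bits use separate finite memoryless channels, and there is no input cost. Suppose that the uniform input is not optimal for the parity channel. Then affine encoders beat uniform parity if and only if some linear bit of the source symbol has a minimum mean square error, given its systematic observation, larger than half the probability of its rarer value. This threshold does not depend on the parity channel, and it also holds for constant composition sources. Affine parity stays below the capacity of the parity channel for every fixed memoryless source. For binary sources we find the exact optimum under an explicit weak bias condition, and the leading term of the gain at nondegenerate points of the threshold.
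\end{abstract}

\section{Introduction}
Probabilistic Amplitude Shaping (PAS) \cite{pas} places a distribution matcher before a systematic linear Forward Error Correction (FEC) encoder. The shaped symbols reach the channel unchanged, and the parity bits are treated as uniform. For binary modulation this gives the sparse-dense, or time-sharing, scheme \cite{ratzer,git}. Its rate is a weighted mean of a shaped and a uniform mutual information \cite[Sec.~II-C]{llps}. Known methods that also shape the parity \cite{llps,wiegart}, or that shape the whole codeword \cite{honda,mondelli,merhav}, use a further nonlinear operation, such as a symbol mapper or a search for a suitable codeword.

Amjad \cite{amjad} analyzed PAS as Joint Source-Channel Coding (JSCC) with a systematic encoder. The coding theorem there permits any parity distribution, while its version for affine codes requires the uniform one. For a uniform source this restriction is unavoidable, since every nonconstant affine bit is uniform; see \cite{ahlswede} for the resulting loss. But the source in PAS is not uniform, and a sparse row of the generator matrix passes some of its bias on to the parity. Can a linear code shape its own parity in this way, and when does it gain by doing so? Sparse generator matrices have been studied for biased sources on symmetric channels \cite{wang}, where uniform inputs are optimal. A related question, whether linear lossy compression can beat time sharing, is treated in \cite{wu}. We know of no earlier work that improves on the time-sharing rate by an affine parity map alone, or that proves a converse for it when the source is biased and the uniform input is suboptimal.

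We answer the question for binary parity sent over its own finite memoryless channel, without an input cost. A parity bit that sums $k$ source bits has bias $\beta^k$, which is useful. It is also partly predictable from the systematic observations, which wastes an amount of order $q^k$, where $q$ is the mean square of the posterior bias of a source bit. We show that the comparison of $|\beta|$ with $q$ decides the matter for all affine encoders, including those with short or overlapping rows. The possible gain is modest, since the uniform input achieves at least $94.2\%$ of the capacity of a binary-input channel \cite{majani,shulman}. For very sparse sources with suitable systematic channels, affine parity recovers almost all of it.

Sec.~\ref{sec:prelim} gives an inequality for binary-input channels and Sec.~\ref{sec:model} describes the setup. Sec.~\ref{sec:threshold} proves the threshold. Sec.~\ref{sec:gap} studies the remaining gap to capacity. The last two technical sections concern binary sources. Sec.~\ref{sec:exact} finds the exact optimum for weak bias, where time-sharing PAS turns out to be optimal even among nonsystematic affine encoders. Sec.~\ref{sec:near} shows that our single-letter converse is asymptotically tight at nondegenerate points of the threshold.

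\section{Preliminaries}\label{sec:prelim}
All alphabets are finite and information is measured in nats. We write $H_2$ for the binary entropy function and $\chi(s)=(-1)^s$. The \emph{bias} of a bit $S$ is $\E\chi(S)$.

Let $W$ be a binary-input Discrete Memoryless Channel (DMC) with output distributions $W_0\neq W_1$ and capacity $C$. We discard outputs that never occur. An input of bias $t$ produces the output distribution
\begin{align}
Q_t=(1+t\theta)Q_0,\qquad Q_0=\frac{W_0+W_1}{2},\qquad \theta=\frac{W_0-W_1}{W_0+W_1}.
\end{align}
Define $\varphi(t)=D(Q_t\|Q_0)$ and
\begin{align}
I_u=\frac{\varphi(1)+\varphi(-1)}2,\qquad \gamma=\frac{\varphi(1)-\varphi(-1)}2,\qquad \kappa=\sum_zQ_0(z)\theta(z)^2\in(0,1].
\end{align}
The mutual information for an input of bias $t$ is then
\begin{align}\label{eq:f}
f(t)=I_u+\gamma t-\varphi(t).
\end{align}
We label the inputs so that $\gamma\ge0$. Since $f$ is concave with $f(0)=I_u$ and $f'(0)=\gamma$, we have $C>I_u$ exactly when $\gamma>0$.

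\begin{lemma}\label{lem:channel}
We have $\gamma\le(1-\ln2)\kappa$ and, for $|t|\le1$,
\begin{align}
(2\ln2-1)\kappa t^2\le\varphi(t)\le\kappa t^2,\qquad \left|\varphi(t)-\tfrac12\kappa t^2\right|\le\tfrac12|t|^3.\label{eq:phi}
\end{align}
Consequently
\begin{align}\label{eq:key}
\gamma t-\kappa t^2\le f(t)-I_u\le\gamma(t-t^2).
\end{align}
\end{lemma}
\begin{proof}
Let $\psi(x)=(1+x)\ln(1+x)-x$. Since $\sum_z Q_0\theta=0$, we have $\varphi(t)=\sum_zQ_0\psi(t\theta)$. Taylor's formula gives
\begin{align}
\psi(x)=x^2\int_0^1\frac{1-s}{1+sx}\,ds,\qquad |x|\le1.
\end{align}
The integral decreases from $1$ at $x=-1$ to $2\ln2-1$ at $x=1$. It differs from $1/2$ by at most $|x|/2$, because $1-s\le1+sx$. This proves \eqref{eq:phi}, and the values $t=\pm1$ give the bound on $\gamma$. Finally $1-\ln2<2\ln2-1$, so $\varphi(t)\ge\gamma t^2$ and \eqref{eq:key} follows from \eqref{eq:f}.
\end{proof}

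\section{PAS with Affine Parity}\label{sec:model}
As in \cite[Sec.~IV]{amjad}, we model the matcher output $A^n$ as a Discrete Memoryless Source (DMS) $P_A$ on $\mc A=\F^b$. We assume that $\supp(P_A)$ lies in no affine hyperplane, since otherwise the labels can be shortened. The encoder sends $A^n$ over a DMC $V$ with output $Y^n$. It sends $m$ parity bits
\begin{align}\label{eq:row}
S_i=c_i+\sum_{j=1}^n\ell_{ij}\cdot A_j,\qquad c_i\in\F,\quad\ell_{ij}\in\F^b,
\end{align}
over $W$, with output $Z^m$. The two channels act independently. We call \eqref{eq:row} a \emph{row}, and its \emph{weight} is the number of $j$ with $\ell_{ij}\ne0$. We assume
\begin{align}
H_0:=H(A|Y)>0.
\end{align}
The choice $b=1$, $V=W$ is time-sharing PAS. A constant $Y$ describes affine JSCC over $W$ with no systematic part.

\begin{definition}[Parity Rate]
A parity rate $r$ is achievable if there are affine maps \eqref{eq:row}, along some sequence $n\to\infty$, with $\limsup m/n\le r$ for which $A^n$ can be decoded from $(Y^n,Z^m)$ with vanishing block error probability. The infimum of these rates is $r^*$, and
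\begin{align}
\Ca=H_0/r^*
\end{align}
is the information carried per parity bit by the best affine codes.
\end{definition}

\begin{theorem}[{\cite[Th.~2 and Cor.~2]{amjad}}]\label{th:known}
For any DMS on a binary vector space, any $V$ and any $r>H(A|Y)/I_u$, there is a sequence of affine parity maps with $m\le rn$ whose error probability under Maximum A Posteriori (MAP) decoding decays exponentially in $n$.
\end{theorem}
This is the cited result for the product channel with input alphabet $\mc A^{n_0}\times\F^{m_0}$, where $H(A|Y)/I_u<m_0/n_0\le r$. With Fano's inequality it gives $I_u\le\Ca\le C$. For nonlinear parity maps, \cite[Th.~2]{amjad} allows $C$ in place of $I_u$. In time-sharing PAS the rate per channel use is $H(A)/(1+r^*)$, and $\Ca=I_u$ corresponds to the rate in \cite[Sec.~II-C]{llps}.

\begin{lemma}\label{lem:multi}
Let
\begin{align}\label{eq:Delta}
\Delta=\sup\frac1n\left[I(A^n;Z^m|Y^n)-mI_u\right],
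\end{align}
where the supremum is over all $n\ge1$, $m\ge0$ and affine maps. Then
\begin{align}\label{eq:multi}
r^*=\frac{H_0-\Delta}{I_u}=\inf\frac1n\left[m+\frac{H(A^n|Y^n,Z^m)}{I_u}\right].
\end{align}
Every $r>r^*$ is achievable with exponentially decaying error probability.
\end{lemma}
\begin{proof}
The two expressions agree because $I(A^n;Z^m|Y^n)=nH_0-H(A^n|Y^n,Z^m)$. For reliable codes, Fano's inequality gives $nH_0-o(n)\le mI_u+n\Delta$. Conversely, apply a fixed affine map to many disjoint source blocks. Regard each block as one source symbol with systematic observation $(Y^n,Z^m)$, and append parity bits by Th.~\ref{th:known}. The combined map is affine, and its parity rate can be made arbitrarily close to the expression under the infimum.
\end{proof}

\section{Biased Parity: Coding Theorem and Converse}\label{sec:threshold}
For $\ell\in\F^b$ define
\begin{align}
\mu_\ell(y)=\E[\chi(\ell\cdot A)|Y=y],\qquad\beta_\ell=\E\mu_\ell(Y),\qquad q_\ell=\E[\mu_\ell(Y)^2].
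\end{align}
Our assumption on the support gives $\beta_{\max}:=\max_{\ell\ne0}|\beta_\ell|<1$. Let
\begin{align}
\Gamma=\sup I(S;Z|Y^n)-I_u,
\end{align}
where $S$ ranges over single rows of any length and $Z$ is the corresponding output of $W$.

\begin{theorem}\label{th:threshold}
We have $I_u\le\Ca\le I_u+\Gamma$. Moreover, the following are equivalent:
\begin{enumerate}
\item[(i)] $\Ca>I_u$;
\item[(ii)] $\Gamma>0$;
\item[(iii)] $\gamma>0$, and $|\beta_\ell|>q_\ell$ for some $\ell\in\F^b$.
\end{enumerate}
\end{theorem}
\begin{proof}
Consider a row with coefficients $c,\ell_1,\dots,\ell_n$. Given $Y^n$ the source symbols are independent, so the row has conditional bias $M=\chi(c)\prod_j\mu_{\ell_j}(Y_j)$. Thus
\begin{align}\label{eq:moments}
I(S;Z|Y^n)=\E f(M),\qquad|\E M|=\prod_j|\beta_{\ell_j}|,\qquad\E M^2=\prod_jq_{\ell_j}.
\end{align}
\textbf{Converse:} Any reliable sequence of affine codes satisfies
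\begin{align}\label{eq:fano}
nH_0-o(n)\overset{(a)}\le I(A^n;Z^m|Y^n)\overset{(b)}\le\sum_{i=1}^mI(S_i;Z_i|Y^n)\le m(I_u+\Gamma)
\end{align}
and any row satisfies
\begin{align}\label{eq:rowbound}
I(S;Z|Y^n)-I_u\overset{(c)}\le\gamma\Big(\prod_j|\beta_{\ell_j}|-\prod_jq_{\ell_j}\Big)
\end{align}
where
\begin{itemize}
\item (a) is Fano's inequality.
\item (b) holds because $W$ is memoryless.
\item (c) uses \eqref{eq:key} and \eqref{eq:moments}.
\end{itemize}
By \eqref{eq:fano}, $\Ca\le I_u+\Gamma$, so (i) implies (ii). If (iii) fails, the right side of \eqref{eq:rowbound} is never positive. Hence (ii) implies (iii).

\textbf{Code Construction:} Assume (iii). Use the single row $S=c+\sum_{j=1}^k\ell\cdot A_j$ on a block of length $k$, with $c$ chosen so that $\E M>0$.

\textbf{Analysis:} By \eqref{eq:key}, \eqref{eq:Delta} and \eqref{eq:moments},
\begin{align}
\Delta\ge\frac{\gamma|\beta_\ell|^k-\kappa q_\ell^k}{k}.
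\end{align}
This is positive for large $k$, and Lemma~\ref{lem:multi} gives (i).
\end{proof}

\begin{remark}
View $B=\ell\cdot A$ as a real $\{0,1\}$-valued variable. Then $1-q_\ell=4\E\Var(B|Y)$, so $|\beta_\ell|>q_\ell$ is equivalent to
\begin{align}\label{eq:mmse}
\E\Var(B|Y)>\tfrac12\min\{\Pr[B=0],\Pr[B=1]\}.
\end{align}
For example, let $b=1$ and $P_A(1)=p<1/2$, and let $V=W$ be the Z-channel that turns a one into a zero with probability $\epsilon\in(0,1)$. The left side of \eqref{eq:mmse} is $p(1-p)\epsilon/(1-p+p\epsilon)$. Uniform parity is therefore optimal among affine parity maps exactly when
\begin{align}
\epsilon\le\frac{1-p}{2-3p}.
\end{align}
If $p$ is the capacity achieving value, equality occurs at $\epsilon\approx0.725$.
\end{remark}

\begin{remark}
For constant $Y$ we have $q_\ell=\beta_\ell^2$. Hence every nonuniform source of Sec.~\ref{sec:model} can be sent by an affine encoder at a rate above $I_u$ over every binary-input DMC with $C>I_u$.
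\end{remark}

The threshold is unchanged for an ideal constant composition matcher \cite{ccdm}.
\begin{corollary}
Let $P_n\to P_A$ be $n$-types with $\supp(P_n)\subseteq\supp(P_A)$, and let $A^n$ be uniform on the type set $\mc T_n(P_n)$. Let $H_0$, $r^*$ and $\Gamma$ be those of the DMS $P_A$. Every $r>r^*$ is achievable with the mismatched MAP decoder that assumes the prior $P_A^n$. No $r<H_0/(I_u+\Gamma)$ is achievable with any decoder. In particular, some parity rate below $H_0/I_u$ is achievable if and only if (iii) holds.
\end{corollary}
\begin{proof}
The uniform distribution on $\mc T_n(P_n)$ is at most $(n+1)^{|\mc A|}e^{nD(P_n\|P_A)}P_A^n=e^{o(n)}P_A^n$. The first claim follows from the exponential decay in Lemma~\ref{lem:multi}.

For the converse, $H(A^n|Y^n)\ge\ln|\mc T_n(P_n)|-\sum_jI(A_j;Y_j)=nH_0-o(n)$. By steps (a) and (b) of \eqref{eq:fano}, it suffices to show $I(S;Z|Y^n)\le I_u+\Gamma+o(1)$ uniformly over rows. Fix $K$. The joint law of any $2K$ source positions tends to $P_A^{2K}$. Take a maximal family of disjoint pairs $(j,j')$ with $\ell_j\ne\ell_{j'}$.

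Suppose there are fewer than $K$ pairs. All coefficients outside the pairs equal some $\ell$. Since $\ell\cdot\sum_jA_j$ is constant on the type set, $S$ equals a row of weight less than $2K$. Dropping the observations $Y_j$ outside that row can only increase $I(S;Z|Y^n)=H(Z|Y^n)-H(Z|S)$. There are finitely many such rows up to permutation, so continuity gives the bound.

Otherwise keep $K$ pairs, and call a pair active if $(\ell_j+\ell_{j'})\cdot(A_j+A_{j'})=1$. Swapping the symbols of the first active pair flips $S$, and is an involution on the sequences of $\mc T_n(P_n)$ that have an active pair. Therefore
\begin{align}
|\E\chi(S)|\le\Pr[\text{no pair is active}]\le\Big(\frac{1+\beta_{\max}^2}{2}\Big)^K+o(1).
\end{align}
Now use $I(S;Z|Y^n)\le I(S;Z)\le I_u+\gamma|\E\chi(S)|$ and $\Gamma\ge0$, and let $K\to\infty$.
\end{proof}

\section{Gap to Capacity: Fixed and Sparse Sources}\label{sec:gap}
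A single row can have exactly the capacity achieving bias. Nevertheless a gap remains, because reliable decoding also needs many long rows.
\begin{theorem}\label{th:gap}
If $\gamma>0$, then $\Ca<C$.
\end{theorem}
\begin{proof}
Put $\delta=(C-I_u)/2$ and choose $K\ge1$ with $\gamma\beta_{\max}^K\le\delta$. Call a row short if its weight is at most $K$, and long otherwise. By \eqref{eq:rowbound}, a long row has $I(S;Z|Y^n)\le C-\delta$.

It suffices to consider reliable codes with $m\le r_1n$, where $r_1=H_0/I_u+1$. At least $n/2$ source positions then lie in at most $2Kr_1$ short rows each. Let $\omega=\sum_z\min\{W_0(z),W_1(z)\}$. This is positive, since a noiseless channel has $\gamma=0$. We can realize $W$ so that each use is independently erased with probability $\omega$, meaning that its output is drawn without regard to the input. Let $Z_{\rm sh}$ collect the outputs of the short rows, and let $m'$ be the number of long rows. Then
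\begin{align}
m'\ln2+o(n)\overset{(a)}\ge H(A^n|Y^n,Z_{\rm sh})
\overset{(b)}\ge\sum_jH\big(A_j\big|(A_{j'})_{j'\ne j},Y^n,Z_{\rm sh}\big)
\overset{(c)}\ge\frac n2\,\omega^{2Kr_1}H_0
\end{align}
where
\begin{itemize}
\item (a) uses Fano's inequality and the fact that each long row carries at most $\ln2$ nats.
\item (b) is the chain rule with extra conditioning.
\item (c) follows by revealing the erasures. If all short rows containing $j$ are erased, the remaining entropy of $A_j$ is $H_0$.
\end{itemize}
Steps (a) and (b) of \eqref{eq:fano} give $nH_0-o(n)\le mC-m'\delta$. Hence $r^*C\ge H_0\big(1+\delta\omega^{2Kr_1}/(2\ln2)\big)$.
\end{proof}

In PAS the distribution $P_A$ can be chosen. The next theorem shows that the gap can then be made small.
\begin{theorem}\label{th:sparse}
Let $b=1$ and $P_A(1)=p$. Fix $W$ and $V$ with $V(\cdot|1)\ll V(\cdot|0)$. Then $\Ca\to C$ as $p\to0$.
\end{theorem}
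\begin{proof}
We adapt the classical random design argument for screening experiments \cite{malyutov,atia}. Assume $\gamma>0$, since otherwise $I_u=C$, and let $t_*\in(0,1)$ maximize $f$. As $I(A;Y)\le pD(V(\cdot|1)\|V(\cdot|0))$, we have $H_0\sim p\ln(1/p)$.

\textbf{Code Construction:} Fix $\eta\in(0,1)$ and an integer $K$, to be chosen below. Set
\begin{align}
n=\lfloor K/p\rfloor,\qquad m=\lceil(1+\eta)K\ln n/C\rceil.
\end{align}
Let $S^m=GA^n$, where the entries of $G$ are independent with bias $t_*^{1/K}$. Let $L$ be the number of ones in $A^n$. Call $l$ good if $(1+\eta)f(t_*^{l/K})>Cl/K$. Good values lie in $(0,2K)$, and they include all $l$ with $l/K$ in a fixed neighborhood of $1$. Since $\E L\to K$ and $\Var L\le K$, the inequalities of Chebyshev and Cauchy--Schwarz let us choose $K$ such that
\begin{align}\label{eq:bad}
\E[L\,\mathbf 1\{L\text{ is not good}\}]\le\eta K\qquad\text{for all small }p.
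\end{align}

\textbf{Decoder:} Suppose a good value $L=l$ is known. Choose $\xi>0$, independent of $p$, with $mf(t_*^{l/K})\ge(1+2\xi)l\ln n$. Accept an $l$-set $T$ as the support of $A^n$ if
\begin{align}\label{eq:test}
\sum_{i=1}^m\ln\frac{P(Z_i|G_{i,T})}{P(Z_i|G_{i,T\setminus J})}>(1+\xi)|J|\ln n\qquad\text{for all nonempty }J\subseteq T.
\end{align}
The probabilities are computed as if $T$ were the support, and $0/0=0$.

\textbf{Analysis:} Let $B_1,\dots,B_l$ be the entries of one row on the true support $T_0$. For $T=T_0$ and $|J|=j$, each summand in \eqref{eq:test} has mean
\begin{align}
\sum_{s=1}^jI(B_s;Z|B_{s+1},\dots,B_l)\ge\frac jl\,I(B_1,\dots,B_l;Z)=\frac jl\,f(t_*^{l/K}).
\end{align}
The inequality holds because the terms do not increase with $s$, by independence and symmetry of the $B_s$. By the law of large numbers, $T_0$ is accepted with probability tending to one. For a false $T$, take $J=T\setminus T_0$ and $j=|J|$. The columns in $J$ are independent of $Z^m$ and the other columns, so the product of the ratios in \eqref{eq:test} has mean at most one. Thus $T$ is accepted with probability at most $n^{-(1+\xi)j}$. There are at most $2^ln^j$ such sets, so the error probability vanishes.

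Since $H(L)=O(1)$, Fano's inequality and \eqref{eq:bad} give $H(A^n|Z^m,G)\le(\eta K+o(1))\ln n$. Some realization of $G$ meets this bound. With \eqref{eq:multi} and $nH_0\sim K\ln n$ we obtain
\begin{align}
\limsup_{p\to0}\frac1{\Ca}\le\frac{1+\eta}C+\frac\eta{I_u}.
\end{align}
Let $\eta\to0$.
\end{proof}

\section{Weakly Biased Sources: Exact Rate}\label{sec:exact}
From now on $b=1$, and we write $\mu,\beta,q$ for $\mu_1,\beta_1,q_1$. We take a nonuniform source and label it so that $\beta>0$. A row of weight $k\ge1$ with $c=0$ has $I(S;Z|Y^n)=I_u+\Gamma_k$, where
\begin{align}\label{eq:Gammak}
\Gamma_k=\gamma\beta^k-\E\,\varphi\big(\mu(Y_1)\cdots\mu(Y_k)\big).
\end{align}
All other rows have $I(S;Z|Y^n)\le I_u$. Let $Z'$ be the output of $W$ when its input is $A$ itself, and define
\begin{align}
q'=\E\big[\E[\chi(A)|Y,Z']^2\big],\qquad v=\tfrac12\|W_0-W_1\|_1.
\end{align}
Note that $\Gamma_1=I(A;Z'|Y)-I_u$.

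\begin{theorem}\label{th:exact}
Let $b=1$ and $\gamma>0$. If
\begin{align}\label{eq:weak}
0<\beta\le q'\qquad\text{and}\qquad2\gamma\beta^2H_0\le q'v^2\Gamma_1,
\end{align}
then
\begin{align}\label{eq:exact}
r^*=1+\frac{H(A|Y,Z')}{I_u}.
\end{align}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:multi} we must show $\Delta=\Gamma_1$. The row $S=A$ gives $\Delta\ge\Gamma_1$.

For the converse, take any affine map. Let $T$ be the set of positions $j$ such that $A_j$ itself is a row, and list one copy of each of these rows first. Define
\begin{align}
M_i=\E[\chi(S_i)|Y^n,Z^{i-1}],\qquad M_i'=\E[\chi(S_i)|Y^n,Z^{i-1},A_{T^c}],\qquad g_i=\E f(M_i)-I_u.
\end{align}
The chain rule gives $I(A^n;Z^m|Y^n)-mI_u=\sum_ig_i$. The first $|T|$ terms equal $\Gamma_1$.

Consider a later row, with $a$ positions in $T$ and $a'$ positions outside $T$. By \eqref{eq:key}, $g_i\le\gamma(\E M_i-\E M_i^2)$. If $c_i=1$, then $\E M_i<0$ and $g_i\le0$. So let $c_i=0$, which gives $\E M_i=\beta^{a+a'}$. Conditioning only on $Y^n$, $A_{T^c}$ and the first $|T|$ outputs, Jensen's inequality shows that
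\begin{align}\label{eq:qprime}
\E[(M_i')^2]\ge(q')^a.
\end{align}
If $a'=0$, the same argument without $A_{T^c}$ gives $\E M_i^2\ge(q')^a\ge\beta^a$, so again $g_i\le0$. If $a'\ge1$, then $a+a'\ge2$ by the definition of $T$. With $\lambda=\beta^2/q'\le1$ we get
\begin{align}
g_i\overset{(a)}\le\gamma\lambda\big((q')^a-\E M_i^2\big)
\overset{(b)}\le\gamma\lambda\,\E(M_i'-M_i)^2
\overset{(c)}\le\frac{2\gamma\lambda}{v^2}\,I(A_{T^c};Z_i|Y^n,Z^{i-1})
\end{align}
where
\begin{itemize}
\item (a) uses $\lambda\le1$ and $\beta^{a+a'}\le\lambda(q')^a$. The latter follows from $\beta^{a'}\le\beta^2\le\lambda$ if $a=0$, and from $\beta^{a+a'}\le\beta^2(q')^{a-1}$ if $a\ge1$.
\item (b) uses \eqref{eq:qprime} and $M_i=\E[M_i'|Y^n,Z^{i-1}]$.
\item (c) is Pinsker's inequality. The mutual information equals $\E D(Q_{M_i'}\|Q_{M_i})$, and $\|Q_s-Q_t\|_1=v|s-t|$.
\end{itemize}
These mutual informations sum to at most $H(A_{T^c}|Y^n)=(n-|T|)H_0$. Hence, by \eqref{eq:weak},
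\begin{align*}
\sum_ig_i\le|T|\Gamma_1+(n-|T|)\frac{2\gamma\beta^2H_0}{q'v^2}\le n\Gamma_1.\qquad\qedhere
\end{align*}
\end{proof}

\begin{corollary}
Fix $W$ with $\gamma>0$. For a binary DMS with sufficiently small bias $\beta>0$, time-sharing PAS with uniform parity minimizes the number of uses of $W$ per source bit among all affine encoders, systematic or not.
\end{corollary}
\begin{proof}
Take $Y$ constant. As $\beta\to0$ we have $q'\to\kappa>0$ and $\Gamma_1\ge\gamma\beta-\kappa\beta^2$, so \eqref{eq:weak} holds. The rate \eqref{eq:exact} is that of sending each source bit once and appending uniform parity.
\end{proof}
The condition can include the capacity achieving source. For the Z-channel with $\epsilon=0.2$ and constant $Y$, that source has $\beta\approx0.129$ and $q'\approx0.698$. The two sides of the second inequality in \eqref{eq:weak} are about $0.0020$ and $0.0026$.

\section{Overlapping Rows: Achievable Rates Near the Threshold}\label{sec:near}
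The code in Th.~\ref{th:threshold} has only $n/k$ biased rows. To approach $I_u+\Gamma$, almost all rows must be biased, so they must overlap. We first bound the cost of this overlap.

For $u:\F\times\mc Y\to[-1,1]$, let $\tilde A$ be a bit with conditional bias $u(A,Y)$ given $(A,Y)$. Let $(A_l,Y_l)$, $l\le k$, be independent copies of $(A,Y)$, and let $Z$ be the output of $W$ for the input $S=A_1+\dots+A_k$. Define
\begin{align}
F(u)=D(P_{\tilde A|AY}\|P_{A|Y}|P_{AY}),\qquad X_u=\theta(Z)\prod_{l=1}^ku(A_l,Y_l),\qquad\Psi_k(u)=\E\ln(1+X_u).
\end{align}
The values $F=\infty$ and $\Psi_k=-\infty$ are allowed.

\begin{lemma}\label{lem:ldgm}
For $b=1$, every $k\ge1$ and every rational $\alpha>0$,
\begin{align}\label{eq:ldgm}
\Delta\ge\alpha\gamma\beta^k-\sup_u\left[\alpha\Psi_k(u)-F(u)\right].
\end{align}
\end{lemma}
\begin{proof}
The argument is a conditional first moment bound, organized by overlap in the spirit of \cite{franz}.

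\textbf{Code Construction:} Take $m=\alpha n$ and $S_i=\sum_{l=1}^kA_{J_{il}}$, with independent indices $J_{il}$ uniform on $\{1,\dots,n\}$.

\textbf{Analysis:} We have
\begin{align}\label{eq:split}
I(A^n;Z^m|Y^n,J)=m\big(I_u+\gamma\E\chi(S_1)\big)-\E\ln\Lambda,
\end{align}
where $\E\chi(S_1)\to\beta^k$ and
\begin{align}
\Lambda=\frac{P(Z^m|Y^n,J)}{Q_0^m(Z^m)}=\sum_{\tilde a^n}P_{A|Y}^n(\tilde a^n|Y^n)\prod_{i=1}^m\Big(1+\theta(Z_i)\prod_{l=1}^k\chi(\tilde a_{J_{il}})\Big).
\end{align}
Put $\sigma_{il}=(A_{J_{il}},Y_{J_{il}})$ and $\mc G=(A^n,Y^n,\sigma,Z^m)$. The outputs depend on $J$ only through $\sigma$. Given $\mc G$, the indices are therefore independent, and $J_{il}$ is uniform on $\{j:(A_j,Y_j)=\sigma_{il}\}$. Averaging over them replaces $\chi(\tilde a_{J_{il}})$ by $u(\sigma_{il})$, where $u$ describes the conditional type of $\tilde a^n$ given $(A^n,Y^n)$. The method of types gives
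\begin{align}
\E[\Lambda|\mc G]\le(n+1)^{2|\mc Y|}\sup_u\exp\big(m\hat\Psi_k(u)-n\hat F(u)\big).
\end{align}
Here $\hat F$ is $F$ with its outer average taken over the empirical distribution of $(A_j,Y_j)$. Likewise $\hat\Psi_k$ uses the empirical distribution of $(\sigma_{i1},\dots,\sigma_{ik},Z_i)$.

Fix $\eta\in(0,1)$. With probability tending to one, both empirical distributions are at least $1-\eta$ times their limits, entry by entry. Since $F$ and $\ln2-\Psi_k$ are averages of nonnegative terms, we then have, for all $u$,
\begin{align}
\hat F(u)\ge(1-\eta)F(u),\qquad\hat\Psi_k(u)\le(1-\eta)\Psi_k(u)+\eta\ln2.
\end{align}
On the remaining event use $\Lambda\le2^m$. Jensen's inequality and $\eta\to0$ show that $\limsup\frac1n\E\ln\Lambda$ is at most the supremum in \eqref{eq:ldgm}. Insert this in \eqref{eq:split} and choose the best realization of $J$.
\end{proof}

\begin{theorem}\label{th:near}
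Let $b=1$. Consider a convergent sequence of pairs $(P_{AY},W)$ on fixed alphabets, each with $\gamma>0$ and $\beta>q$. Suppose that the limit pair has $\gamma(\beta-q)=0$, $W_0\neq W_1$ and $\Pr[0<|\mu(Y)|<1]>0$. Put
\begin{align}
\tau=\ln\frac\beta q,\qquad k_0=\frac1\tau\ln\frac\kappa{2\gamma}.
\end{align}
Then, along the sequence,
\begin{align}
\Ca-I_u=(1+o(1))\,\Gamma,\qquad\Gamma=\max_{k\ge1}\Gamma_k=\Theta\big(\tau q^{k_0}\big).
\end{align}
\end{theorem}
\begin{proof}
All claims below hold far enough along the sequence, and a bar denotes a limit value. The quantities $\kappa$, $I_u$, $H_0$, $q$ and $q_3=\E|\mu(Y)|^3$ are continuous. By assumption $\bar\kappa,\bar I_u,\bar H_0>0$ and $0<\bar q_3<\bar q<1$, and also $\bar\beta\le\sqrt{\bar q}<1$. Thus $\tau$ is bounded. Lemma~\ref{lem:channel} gives $k_0\tau\ge-\ln(2-2\ln2)>0$. Since $\tau\to0$ or $\gamma\to0$, we have $k_0\to\infty$. Fix $d_0>0$ and $\zeta\in(0,1)$ with
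\begin{align}\label{eq:zeta}
q_3+3d_0\le\zeta q,\qquad(q+d_0)^2\le\zeta^2q.
\end{align}
Note that $\zeta^{k_0/3}=o(1/k_0)=o(\tau)$.

\textbf{Choice of the Row Weight:} By \eqref{eq:phi} and \eqref{eq:Gammak},
\begin{align}\label{eq:gk}
|\Gamma_k-g_k|\le(\zeta q)^k,\qquad g_k:=\gamma\beta^k-\frac\kappa2q^k=\frac\kappa2q^k\big(e^{(k-k_0)\tau}-1\big).
\end{align}
For $k\le k_0/3$ we have $e^{(k-k_0)\tau}\le(2-2\ln2)^{2/3}<2(2\ln2-1)$, so the lower bound in \eqref{eq:phi} gives $\Gamma_k<0$. For $k_0/3<k\le k_0-1$, \eqref{eq:gk} gives $\Gamma_k\le q^k[-\frac\kappa2(1-e^{-\tau})+o(\tau)]<0$. For $k=k_0+x$ with $x>-1$, the inequalities $y\le e^y-1\le ye^y$ give
\begin{align}
\frac\kappa2xq^x-o(1)\le\frac{\Gamma_k}{\tau q^{k_0}}\le\frac\kappa2x\beta^x+o(1)
\end{align}
uniformly in $x$. The right side is bounded above, and some integer $k$ has $x\in[1,2)$. Hence $\Gamma=\Theta(\tau q^{k_0})$. For each pair $\Gamma_k\to0$ as $k\to\infty$, so the supremum is attained. From now on $k$ is a maximizer. It satisfies $k>k_0-1$, so
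\begin{align}\label{eq:small}
(\zeta q)^k=o(\Gamma),\qquad g_k=(1+o(1))\Gamma.
\end{align}

\textbf{Analysis:} Fix a rational $\alpha\in(0,\bar H_0/\bar I_u)$, and $\delta\in(0,1)$ with $H_2(\delta/2)<\bar H_0-\alpha\bar I_u$. We claim that, uniformly in $u$,
\begin{align}\label{eq:claim}
\alpha\Psi_k(u)-F(u)\le\frac{\alpha\kappa}2q^k+O\big((\zeta q)^k\big).
\end{align}
Write $u$ for $u(A,Y)$, and let $d=\sqrt{\E(u-\mu(Y))^2}$ and $\rho=\E[\chi(A)u]$. Pinsker's inequality gives $F(u)\ge d^2/2$. We have $\E[\theta(Z)|S]=\kappa\chi(S)$ and $\E[\theta(Z)^2|S]=\kappa+\kappa_3\chi(S)$, where $\kappa_3=\sum_zQ_0\theta^3\in[-1,1]$. Therefore
\begin{align}\label{eq:X}
\E X_u=\kappa\rho^k,\qquad\E X_u^2=\kappa(\E u^2)^k+\kappa_3\big(\E[\chi(A)u^2]\big)^k,\qquad\E|X_u|^3\le(\E|u|^3)^k.
\end{align}
There are three cases.
\begin{itemize}
\item Let $d\le d_0$. Comparing $u$ with $\mu$ gives $|\rho|\le q+d$, $\E u^2\ge(q-2d)_+$, $|\E[\chi(A)u^2]|\le q_3+2d$ and $\E|u|^3\le q_3+3d$. Using $\ln(1+x)\le x-x^2/2+x^3/3$ with \eqref{eq:zeta} and \eqref{eq:X},
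\begin{align}
\Psi_k(u)&\le\kappa(q+d)^k-\frac\kappa2(q-2d)_+^k+(\zeta q)^k\\
&\le\frac\kappa2q^k+2kd(q+d_0)^{k-1}+(\zeta q)^k.
\end{align}
Also $2\alpha kd(q+d_0)^{k-1}-d^2/2\le2\alpha^2k^2(\zeta^2q)^{k-1}=O((\zeta q)^k)$. This proves \eqref{eq:claim}.
\item Let $d>d_0$ and $|\rho|\le1-\delta$. Then $\alpha\Psi_k(u)\le\alpha\E X_u\le\alpha(1-\delta)^k<d_0^2/2\le F(u)$.
\item Let $|\rho|>1-\delta$. Then $\tilde A$ or its complement equals $A$ with probability at least $1-\delta/2$. Hence $F(u)\ge I(A;\tilde A|Y)\ge H_0-H_2(\delta/2)$. Nonnegativity of divergence gives $\Psi_k(u)\le\E\ln[W_S(Z)/Q_0(Z)]=I_u+\gamma\beta^k$. By the choice of $\delta$, we again have $\alpha\Psi_k(u)<F(u)$.
\end{itemize}
Lemma~\ref{lem:ldgm}, \eqref{eq:small} and \eqref{eq:claim} give $\Delta\ge(\alpha-o(1))\Gamma$. By Lemma~\ref{lem:multi}, $\Ca-I_u\ge I_u\Delta/H_0$. Letting $\alpha\uparrow\bar H_0/\bar I_u$ shows $\liminf(\Ca-I_u)/\Gamma\ge1$. Th.~\ref{th:threshold} gives the matching upper bound.
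\end{proof}

\begin{remark}
Th.~\ref{th:near} covers both ways of approaching the threshold. If $W$ is fixed and $\beta-q\to0$, then
\begin{align}
\ln(\Ca-I_u)\sim-\frac{q\ln(1/q)\,\ln\big(\kappa/(2\gamma)\big)}{\beta-q},
\end{align}
so the gain vanishes faster than any power of $\beta-q$. If $P_{AY}$ is fixed and $\gamma\to0$, then
\begin{align}
\Ca-I_u=\Theta\big(\gamma^{\ln(1/q)/\ln(\beta/q)}\big),
\end{align}
whereas $C-I_u=\Theta(\gamma^2)$ by \eqref{eq:phi}. The two orders agree exactly when $q=\beta^2$, that is, when $Y$ is independent of $A$.
\end{remark}

\section{Future Work}
Above the threshold, we know $\Ca$ in closed form only under \eqref{eq:weak}, and asymptotically in the limits of Th.~\ref{th:sparse} and Th.~\ref{th:near}. Its value elsewhere remains open. The converse in Th.~\ref{th:threshold} uses the bound of Lemma~\ref{lem:channel} on the slope $\gamma$. That bound does not cover input costs or nonbinary parity symbols. These cases, and channels that couple an amplitude with its parity symbol, need a separate analysis.

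\begin{thebibliography}{99}
\bibitem{pas} G. B\"ocherer, F. Steiner, and P. Schulte, ``Bandwidth efficient and rate-matched low-density parity-check coded modulation,'' \emph{IEEE Trans. Commun.}, vol. 63, no. 12, pp. 4651--4665, 2015.
\bibitem{ratzer} E. A. Ratzer, ``Error-correction on non-standard communication channels,'' Ph.D. dissertation, University of Cambridge, 2003.
\bibitem{git} A. D. Git, B. Matuz, and F. Steiner, ``Protograph-based LDPC code design for probabilistic shaping with on-off keying,'' in \emph{Proc. Conf. Inf. Sci. Syst.}, 2019.
\bibitem{llps} G. B\"ocherer, D. Lentner, A. Cirino, and F. Steiner, ``Probabilistic parity shaping for linear codes,'' arXiv:1902.10648, 2019.
\bibitem{wiegart} T. Wiegart, L. Wang, D. Lentner, and R. D. Wesel, ``Probabilistic shaping for asymmetric channels and low-density parity-check codes,'' arXiv:2305.13376, 2023.
\bibitem{honda} J. Honda and H. Yamamoto, ``Polar coding without alphabet extension for asymmetric models,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 12, pp. 7829--7838, 2013.
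\bibitem{mondelli} M. Mondelli, S. H. Hassani, and R. L. Urbanke, ``How to achieve the capacity of asymmetric channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, no. 5, pp. 3371--3393, 2018.
\bibitem{merhav} N. Merhav and G. B\"ocherer, ``Codebook mismatch can be fully compensated by mismatched decoding,'' arXiv:2206.10123, 2022.
\bibitem{amjad} R. A. Amjad, ``Information rates and error exponents for probabilistic amplitude shaping,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2018. Numbering follows the arXiv version.
\bibitem{ahlswede} R. Ahlswede, ``Group codes do not achieve Shannon's channel capacity for general discrete channels,'' \emph{Ann. Math. Statist.}, vol. 42, no. 1, pp. 224--240, 1971.
\bibitem{wang} Y. Wang, T. Zhu, and X. Ma, ``Transmission of Bernoulli sources using convolutional LDGM codes,'' arXiv:2206.02314, 2022.
\bibitem{wu} Y. Wu, ``Entropy of Bernoulli measures conditioned on affine subspaces and a problem of Ancheta--Massey,'' arXiv:2608.22837, 2026.
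\bibitem{majani} E. E. Majani and H. Rumsey, ``Two results on binary-input discrete memoryless channels,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 1991.
\bibitem{shulman} N. Shulman and M. Feder, ``The uniform distribution as a universal prior,'' \emph{IEEE Trans. Inf. Theory}, vol. 50, no. 6, pp. 1356--1362, 2004.
\bibitem{ccdm} P. Schulte and G. B\"ocherer, ``Constant composition distribution matching,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, no. 1, pp. 430--434, 2016.
\bibitem{malyutov} M. B. Malyutov, ``The separating property of random matrices,'' \emph{Math. Notes}, vol. 23, no. 1, pp. 84--91, 1978.
\bibitem{atia} G. K. Atia and V. Saligrama, ``Boolean compressed sensing and noisy group testing,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, no. 3, pp. 1880--1901, 2012.
\bibitem{franz} S. Franz and G. Parisi, ``Recipes for metastable states in spin glasses,'' \emph{J. Physique I}, vol. 5, no. 11, pp. 1401--1415, 1995.
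\end{thebibliography}

\end{document}
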